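# Strategic Safety of the Agenda: When Distance-Based Judgment Aggregation Is Strategy-Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We answer three questions about judgment aggregation by agents who prefer outcomes close to their own judgments in Hamming distance. (1) The distance-based (Kemeny) procedure can be made strategy-proof by breaking ties, for any number of agents, if and only if the consistent judgment sets are isometric to an *exchange space*, a common generalisation of median spaces and delta-matroids. On any other agenda no strategy-proof procedure, even a randomised one, approaches the optimal total distance as the group grows. (2) For an agenda without equivalent or trivial formulas and an odd number $n\geqslant17$ of agents, every subagenda admits a strategy-proof procedure respecting consistent supermajorities if and only if the minimally inconsistent sets obey the circuit axiom of matroid theory within every pairwise consistent set. (3) Both conditions are $\Pi_2^p$-complete to decide.

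## 1. Introduction

Judgment aggregation (JA) asks how a group should form a consistent view on logically connected propositions, given that majority voting may contradict itself (List & Pettit, 2002). A standard answer is the *distance-based procedure* (DBP), also called the Kemeny or median rule. It selects the consistent view with the fewest disagreements with the individuals (Miller & Osherson, 2009; Nehring & Pivato, 2022). Suppose a defendant is liable if at least two of three criteria are met, and thirteen judges hold these views:

| | $p$ | $q$ | $r$ | Liable |
|---|---|---|---|---|
| 3 judges | Yes | Yes | No | Yes |
| 3 judges | Yes | No | Yes | Yes |
| 2 judges | No | Yes | Yes | Yes |
| 5 judges | No | No | No | No |
| DBP | No | No | No | No |

If one judge in the second row reports the first row instead, then the first row becomes the unique outcome. She now disagrees with the court on two propositions rather than three.

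Whether such a manipulation exists depends on the agenda in a surprising way. With suitable tie-breaking, the DBP cannot be manipulated on $p$, $q$, $p\wedge q$, the agenda of the doctrinal paradox. Nor can it be manipulated in our example once the court also rules on "at least one criterion is met" and "all three are met".

Endriss, Grandi, and Porello (2012) studied the DBP, manipulation under Hamming preferences, and the *safety* of an agenda against inconsistent outcomes. Combining these topics leads to the question of which agendas are safe against manipulation. The classical theory does not answer it. It equates strategy-proofness with independence and monotonicity (Dietrich & List, 2007), which confines majoritarian aggregation to agendas with the median property (Nehring & Puppe, 2007). But that equivalence needs a rich class of preferences, and it fails for Hamming preferences alone. Dokow and Falik (2012) asked on which agendas natural anonymous procedures resist Hamming manipulation, and left the characterisation open.

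We obtain the following results.

- **Strategic safety.** We classify all agendas on which the DBP, with suitable tie-breaking, is strategy-proof for any number of agents (Theorem 9). Strategy-proofness forces the differences between tied outcomes to generate a root system, and the classification of root systems leads to a combinatorial exchange property.

- **Arbitrary procedures.** For agendas without equivalent or trivial formulas, we determine when *any* procedure can be strategy-proof and respect consistent supermajorities, on the agenda and on each of its subagendas (Theorem 15). The condition is a matroid axiom that weakens the median property. When it holds, the DBP is such a procedure.

- **Complexity.** Both conditions are $\Pi_2^p$-complete (Theorem 16). On a strategically safe agenda, winner determination reduces to polynomially many consistency checks of complete judgment sets, after preprocessing the agenda (Proposition 17).

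Section 2 fixes the framework. Section 3 gives a criterion for strategy-proofness under arbitrary distances. Sections 4, 5 and 6 treat the three topics above. Section 7 discusses related work and Section 8 concludes.

## 2. The Formal Framework

We use the model of Endriss et al. (2012).

### 2.1 Notation and Terminology

An *agenda* $\Phi$ is a finite set of propositional formulas, without doubly negated formulas, that is closed under complementation $\varphi\mapsto{\sim}\varphi$. Let $m$ be its number of complementary pairs. A *subagenda* is a subset closed under complementation. We call $\Phi$ *irredundant* if it contains no tautology and no two equivalent formulas.

A *mi-subset* is a minimally inconsistent subset. A set is *pairwise consistent* if all its subsets of size at most two are consistent. The *median property* says that every pairwise consistent subset of $\Phi$ is consistent.

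Let $\mathcal J(\Phi)$ be the set of complete and consistent judgment sets. We regard it as a subset of $\{-1,1\}^m$ with the Hamming distance $H$.

Several arguments apply to any finite metric space $(X,d)$ with integer distances, so we state them there. The *interval* $I(u,v)$ consists of the points $s\in X$ with $d(u,s)+d(s,v)=d(u,v)$.

### 2.2 Procedures and Axioms

A *procedure* for $n$ agents is a map $F:X^n\to X$. It is *strategy-proof* if no agent can bring the outcome strictly closer to her true point by changing her report. For randomised procedures we use expected distances. Changing one report at a time gives the following fact.

**Fact 1.** *Under a strategy-proof procedure, a group of agents with the same true point $x$ cannot bring the outcome closer to $x$ by changing their reports.*

A *weighted profile* is a nonzero vector $\lambda\in\mathbb R_{\geqslant0}^X$. We write $1_x$ for a single agent at $x$, and put
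$$\mathrm{cost}_\lambda(u)=\sum_{z\in X}\lambda_z\,d(z,u),\qquad W(\lambda)=\operatorname*{argmin}_{u\in X}\ \mathrm{cost}_\lambda(u).$$
The DBP returns $W(\lambda)$, where $\lambda$ counts the reports.

**Definition 1.** *An agenda is **strategically safe** if, for every odd $n$, some strategy-proof procedure on $(\mathcal J(\Phi),H)$ always selects an outcome of the DBP.*

The tie-breaking may depend on the profile in any way. Our positive results will use a fixed order.

For $q>n/2$, the uniform quota rule $F_q$ returns the formulas accepted by at least $q$ agents. Section 5 uses one further axiom.

**Supermajority Preservation** (SM): For every profile $\boldsymbol J$ and every $q>n/2$, if $F_q(\boldsymbol J)$ is consistent, then $F_q(\boldsymbol J)\subseteq F(\boldsymbol J)$.

## 3. Strategy-Proofness for Arbitrary Distances

In this section we reduce strategy-proofness to a condition on two-way ties.

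### 3.1 Critical Pairs

**Definition 2.** *A pair $\{u,v\}$ of distinct points is **critical** if it equals $W(\lambda)$ for some $\lambda$. It is **sharp** if $d(z,u)-d(z,v)\in\{0,\pm d(u,v)\}$ for all $z\in X$.*

Thus all agents who are not indifferent about a sharp pair care equally much about it. Given $\lambda$ and $u$, the *slope* of a point $s\neq u$, as seen from $u$, is
$$\frac{\mathrm{cost}_\lambda(u)-\mathrm{cost}_\lambda(s)}{d(u,s)}.$$

**Lemma 2.** *(a) The set $X$ and every set $W(\lambda)$ are connected by the critical pairs they contain. Every $u\notin W(\lambda)$ forms a critical pair with a point of lower cost.*

*(b) For all $\lambda$ and $u\neq v$, the largest slope seen from $u$ in $I(u,v)\setminus\{u\}$ is attained by a point forming a critical pair with $u$.*

*Proof.* Put $a_u=(d(z,u))_{z\in X}$ and $P=\mathrm{conv}\{a_u:u\in X\}+\mathbb R^X_{\geqslant0}$. Each $a_u$ is a vertex of $P$, since it uniquely minimises every strictly positive functional close to $1_u$. Hence the endpoints of any bounded edge of $P$ give a critical pair.

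Part (a) now follows from two standard facts about pointed polyhedra. The vertices of any face are connected by its bounded edges. Moreover, for a functional bounded from below, any non-optimal vertex has an improving bounded edge.

For (b), let $t$ be the largest slope. On $I(u,v)$, the function $\mathrm{cost}_\lambda+t\,d(u,\cdot)$ is minimised exactly by $u$ and the points of slope $t$. Add $M\cdot(d(u,\cdot)+d(v,\cdot))$, which is constant on the interval and larger outside it. For large $M$ this gives the cost function of a weighted profile with exactly those winners. Now apply (a). $\square$

### 3.2 A Criterion for Strategy-Proofness

A list $z_1,\dots,z_k$ of distinct points is *separating* if every point is identified by its distances to the list. Any enumeration of $X$ is separating. The associated *lexicographic DBP* breaks ties by minimising $d(z_1,\cdot)$, then $d(z_2,\cdot)$, and so on.

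**Theorem 3.** *For a finite metric space with integer distances, the following are equivalent:*

*(i) Every critical pair is sharp.*

*(ii) Every lexicographic DBP is strategy-proof for every $n$.*

*(iii) For every $\varepsilon>0$ there are arbitrarily large $n$ admitting a randomised strategy-proof procedure whose expected cost is at most $1+\varepsilon$ times the optimum on every profile.*

*Proof.* (i) $\Rightarrow$ (ii). Extend the list to an enumeration of $X$, which does not change the procedure. Give $z_j$ the weight $\eta_{z_j}=\varepsilon^j$. For small $\varepsilon$, the outcome on every $n$-agent profile $\lambda$ is the only element of $W(\lambda+\eta)$. This remains true under small perturbations of $\eta$.

Let an agent at $x$ report $y$, and let $\mu$ count the other reports. Consider
$$\lambda_t=\eta+\mu+(1-t)1_x+t1_y\qquad(0\leqslant t\leqslant1).$$
Three distinct vertices of $P$ are affinely independent, so equality of three costs is a condition of codimension two. We can therefore perturb $\eta$ so that no three costs coincide on this segment and no two coincide at $t=0$. The winner then changes finitely often, each time across a critical pair.

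When $v$ replaces $u$, its cost has the smaller derivative in $t$. Hence
$$d(x,v)-d(x,u)>d(y,v)-d(y,u)\geqslant-d(u,v).$$
Sharpness gives $d(x,v)\geqslant d(x,u)$. So the winner never moves closer to $x$.

(ii) $\Rightarrow$ (iii) is immediate.

(iii) $\Rightarrow$ (i). Suppose $W(\lambda)=\{u,v\}$ and $0<a<D$, where $a=d(x,u)-d(x,v)$ and $D=d(u,v)$. We may take $\lambda$ integral, since the conditions on it are homogeneous, linear and rational. Choose $k$ with $ka<(k-1)D$. For a large integer $M$, the profiles
$$\lambda'=M\lambda+(k-1)1_u+k1_x,\qquad\lambda''=M\lambda+(k-1)1_u+k1_v$$
have the unique winners $u$ and $v$, respectively.

For $n$ agents, take as many copies of each profile as fit, and give the remaining agents the same fixed reports in both. The optimum is $O(n)$, and all other points cost $\Omega(n)$ more. A procedure as in (iii) therefore selects $u$ and $v$, respectively, with probability $1-O(\varepsilon)$. For small $\varepsilon$ the agents at $x$ gain by switching to $v$, contrary to Fact 1. $\square$

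Strategic safety follows from (ii) and implies (iii), so it is equivalent to all three conditions.

### 3.3 Other Distances

In a graph metric every edge is sharp. This gives a first application.

**Corollary 4.** *Every lexicographic DBP is strategy-proof on a finite connected graph in which all sets $W(\lambda)$ induce connected subgraphs.*

These graphs include all Helly graphs (Bandelt & Chepoi, 2002), such as grids under the maximum distance. The continuous counterpart has a direct proof. For comparison, the coordinate-wise median has an approximation ratio tending to 3 in this norm as the dimension grows (Gravin & Jia, 2025).

**Proposition 5.** *In $\mathbb R^m$ with the maximum norm, selecting the lexicographically least minimiser of the total distance is strategy-proof.*

*Proof.* Write $N_z(u)=\|u-z\|_\infty$. Suppose an agent at $x$ changes the outcome from $u$ to $v$ by reporting $y$, and $N_x(v)<N_x(u)$. Let $s$ be the sign vector of $v-u$.

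The directional derivative $N_z'(u;s)$ equals $\tau s_j$ for some $j$ and $\tau=\pm1$ with $\tau(u_j-z_j)=N_z(u)$. Since $N_z(v)\geqslant N_z(u)+\tau(v_j-u_j)$, we obtain
$$N_z'(u;s)\leqslant\operatorname{sign}\bigl(N_z(v)-N_z(u)\bigr).$$
By symmetry, $N_z'(u;s)+N_z'(v;-s)\leqslant0$ for every other agent $z$. Also $N_x'(u;s)+N_y'(v;-s)\leqslant-1+1=0$.

So the derivatives of the two total costs sum to at most zero. Both are nonnegative by optimality, so both vanish. By piecewise linearity, $u+\varepsilon s$ and $v-\varepsilon s$ are also optimal for their respective profiles when $\varepsilon>0$ is small. One of them lexicographically precedes the selected outcome, a contradiction. $\square$

## 4. Strategic Safety of the Agenda

We now define exchange spaces and show that they describe exactly the strategically safe agendas.

### 4.1 Agenda Properties

An *issue* $e$ has a finite set of values, a weight $w_e>0$ and a distance $\delta_e$. There are two kinds.

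- A *binary* issue has two values, at distance $w_e$.
- A *multiple-choice* issue has its values partitioned into at least three classes of size one or two. Two values in the same class are *opposite* and have distance $2w_e$. Values in different classes have distance $w_e$.

An *issue space* is a set $X$ of value assignments to finitely many issues, in which every value occurs. Its distance is $d(x,y)=\sum_e\delta_e(x_e,y_e)$. It is *reduced* if the *events* $\{x\in X:x_e=c\}$ are pairwise distinct.

A *move* joins two points of $X$ that differ in exactly one issue, or in exactly two binary issues of equal weight. Every move is sharp.

An issue $f\neq e$ *determines* $e$ at $x$ if $z_f=x_f$ implies $z_e=x_e$ for all $z\in X$. We call $e$ *free* at $x$ if no issue determines it there.

**Definition 3.** *An issue space has the **exchange property** if the following holds for all $x,y\in X$. Whenever $e$ is free at $x$ and $x_e\neq y_e$, some move from $x$ changes $e$ and sets each issue it changes to its value in $y$. An **exchange space** is a reduced issue space with this property.*

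An irredundant agenda gives a reduced issue space with binary issues of weight 1. The exchange property then reads as follows. Let $\varphi\in J\setminus J'$ be entailed by no other single formula of $J$. Then $J$ stays consistent when we negate $\varphi$, either alone or together with one more formula of $J\setminus J'$.

Under the median property, negating $\varphi$ alone always works. Requiring the exchange for all $\varphi\in J\setminus J'$ gives the axiom for delta-matroids (Bouchet, 1987), which covers fixed-size committees and spanning trees.

### 4.2 The Exchange Property and Critical Pairs

**Lemma 6.** *In an exchange space, every critical pair is a move.*

*Proof.* Suppose $f$ determines $e$ at $x$ and $x_e\neq y_e$. Then $x_f\neq y_f$, and the event of $f$ at $x$ is strictly smaller than that of $e$. So if $x\neq y$, some issue on which they differ is free at $x$. Repeated exchange therefore joins any two points by moves that use only their values.

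We claim that, if $f$ determines $e$ at $u$, then all points $z$ with $z_e\neq u_e$ have the same value on $f$. This is clear for binary $f$. Otherwise, take two such points that differ on $f$ and join them as above. Some move, starting at a point $s$, changes $f$ and nothing else. Hence $f$ is free at $s$. Also $s_e\neq u_e$, and so $s_f\neq u_f$. Exchange towards $u$ gives a point that agrees with $u$ on $f$ but not on $e$. This contradiction proves the claim.

Now let $W(\lambda)=\{u,v\}$, with $\lambda$ of total weight 1. For each issue on which $u$ and $v$ differ, put
$$\gamma_e=\sum_z\lambda_z\,\frac{\delta_e(z_e,v_e)-\delta_e(z_e,u_e)}{\delta_e(u_e,v_e)}.$$
If $f$ determines $e$ at $u$, then by the claim $z_e\neq u_e$ implies $z_f=v_f$. Therefore
$$\gamma_f\leqslant1-2\lambda\{z:z_f=v_f\}\leqslant2\lambda\{z:z_e=u_e\}-1\leqslant\gamma_e.$$

Swapping $u$ and $v$ if necessary, assume $\min_e\gamma_e=-\max_e|\gamma_e|$. Among the issues attaining the minimum, choose $e$ with an inclusion-minimal event at $u$. By the inequality, $e$ is free at $u$. Exchange towards $v$ changes the cost by $\delta_e(u_e,v_e)\gamma_e$ or by $w_e(\gamma_e+\gamma_f)$ for some $f$. Neither quantity is positive. So this move reaches a winner, which must be $v$. $\square$

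The converse takes more work. We write $y^e$ and $y^{ef}$ for the results of flipping the indicated binary issues in $y$.

**Lemma 7.** *If every critical pair of an issue space is a move, then the space has the exchange property.*

*Proof.* Lemma 2(b) yields the following principle.

(S) For $u\neq v$ and any weighted profile, some move from $u$ into $I(u,v)$ has slope at least that of $v$.

In particular, any two points are joined by a sequence of moves whose lengths add up to their distance.

*Multiple-choice issues.* Let $e$ be such an issue, with weight $w$. Write points as $(r,c)$, where $c$ is the value of $e$, and let $d'$ be the distance on the other issues. The *fibre* of $r$ is $\{c:(r,c)\in X\}$.

Suppose the fibre of $r$ contains $c\neq c'$, and let $b$ lie outside their classes. Choose $(r',b)\in X$ minimising $\ell=d'(r',r)$. It is the only point of $I((r',b),(r,c))$ with value $b$, and all others have value $c$. So the only possible move from it into this interval leads to $(r',c)$.

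Take a single agent at $(r,c')$ and put $\theta=w-\delta_e(c,c')\leqslant0$. The move has slope $\theta/w$, while $(r,c)$ has slope $(\theta+\ell)/(w+\ell)$. By (S), $\ell=0$, so $b$ belongs to the fibre. Applying this also to the pairs $b,c$ and $b,c'$ shows that a fibre with two values contains all values. Call such a fibre *full*.

It remains to show that $e$ is not free at a point $x=(r,c)$ whose fibre is not full. Some move changes $e$, so full fibres exist. Choose $r'$ with a full fibre as close to $r$ as possible, and an issue $f$ on which $r'$ and $r$ differ.

Let $z\in X$ have $z_e\neq c$. Choose $b$ with $\delta_e(b,c)=w$ and $\delta_e(z_e,c)=\delta_e(z_e,b)+w$. Here $b=z_e$ works unless $z_e$ is opposite to $c$, in which case any value from another class works.

The point $(r',b)$ is the only one with value $b$ in $I((r',b),x)$. Indeed, a shortest sequence of moves from any other such point to $x$ would pass a full fibre closer to $r$. So the only move from $(r',b)$ into this interval leads to $(r',c)$, and it has slope $-1$ for a single agent at $z$. By (S), $x$ has slope $-1$ too. This means $(r',b)\in I(z,x)$, which forces $z_f\neq x_f$. Hence $f$ determines $e$ at $x$.

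*Binary issues.* Suppose exchange fails for a binary issue $e$. Choose a failing pair $(x,y)$ with $D=d(x,y)$ minimal. Let $Y=\{z\in X:z_e=y_e\}$, and let $B$ be the set of other issues on which $x$ and $y$ differ. By minimality,
$$Y\cap I(x,y)=\{y\}.\tag{1}$$

Some move leads from $x$ to a point $x'\in I(x,y)$. By the result on fibres, we may assume that $x'$ takes all its values from $x$ and $y$. Since exchange fails, $x'_e=x_e$. Every other value of $x'$ occurs in $Y$, because $e$ is free at $x$ and $y\in Y$. So $e$ is free at $x'$. By minimality and (1), a move joins $x'$ to $y$. Hence $1\leqslant|B|\leqslant3$.

By (1), every move from $y$ into $I(x,y)$ leads to $y^e$, or to $y^{ef}$ for some binary $f\in B$ with $w_f=w_e$. We now consider slopes seen from $y$.

Suppose $B$ contains a multiple-choice issue $g$. Then $x$ and $x'$ differ only on $g$, and the moves in question lead to $x'$ and possibly $y^e$. Take a single agent at $z\in Y$ with $z_g=x_g$. The slope of $y^e$ is $-1$ and that of $x'$ lies in $[-1,0]$. The slope of $x$ is a proper weighted average of the latter and $1$. This contradicts (S), so all issues in $B$ are binary.

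For $z\in Y$ put $A(z)=\{f\in B:z_f=x_f\}$. These sets cover $B$, since $e$ is free at $x$. However, no family of them covers all elements of $B$ the same positive number of times. Otherwise we would have a profile on $Y$, of total weight 1, giving the same weight $h>0$ to each $x_f$ with $f\in B$. The slopes of $y^e$, $y^{ef}$ and $x$ would be
$$-1,\qquad-1+h,\qquad-1+2h\,(D-w_e)/D.$$
We have $D>w_e$, and $D>2w_e$ whenever a move to some $y^{ef}$ exists, since $y^{ef}\neq x$. This again contradicts (S).

In particular, no subfamily partitions $B$. So $|B|=3$, and a minimal cover has the form $\{f,g\},\{f,g'\}$. Each of $\{g\}$, $\{g'\}$, $\{g,g'\}$ and $B$ would yield a uniform cover. Consequently
$$A(z)\in\bigl\{\emptyset,\{f\},\{f,g\},\{f,g'\}\bigr\}\quad\text{for all }z\in Y,\tag{2}$$
and the last two sets both occur. Call $f$ the *pivot* of $(x,y)$.

Take $z\in Y$ with $A(z)=\{f,g\}$. For a single agent at $x$, the slope of $z$ exceeds $-1$. By (S) and sharpness, some move from $y$ reaches a point $y'\in I(y,z)\subseteq Y$ with $d(x,y')\leqslant D$. This move changes an issue in $B$. By (1), it also changes an issue $k\notin B\cup\{e\}$. By (2), $y'=y^{fk}$. Thus $d(x,y')=D$ and $z_k=y'_k\neq x_k$.

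Exchange also fails for $(x,y')$. The candidates $x^e$ and $x^{ek}$ are excluded by (2), and $x^{eg}$ and $x^{eg'}$ by (1). So (2) has a counterpart for $(x,y')$, with issues $k,g,g'$. Its pivot is $k$, because no point of $Y$ agrees with $x$ on both $g$ and $g'$. But $z$ agrees with $x$ on $g$ and not on $k$, contradicting that counterpart. $\square$

### 4.3 From Sharp Pairs to Root Systems

For a vector $\alpha\neq0$ write $\alpha^\vee=2\alpha/\|\alpha\|^2$. A nonzero vector $\omega$ in the span of a reduced irreducible crystallographic root system is *minuscule* if $\langle\omega,\alpha^\vee\rangle\in\{0,\pm1\}$ for all roots $\alpha$. We use the classification of such vectors (Bourbaki, 2005, Ch. VIII, §7.3). Up to similarity, their orbits under the Weyl group are as follows, with $\epsilon_i$ denoting unit vectors.

1. Type $A_k$: the vectors in $\{0,1\}^{k+1}$ with a fixed sum. The roots are $\epsilon_i-\epsilon_j$.
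2. Types $B_k$ and $D_k$: the cube $\{\pm\frac12\}^k$, or one of its parity classes. The roots are among $\pm\epsilon_i$ and $\pm\epsilon_i\pm\epsilon_j$.
3. Types $C_k$ ($k\geqslant3$) and $D_k$ ($k\geqslant4$): the set $\{\pm\epsilon_1,\dots,\pm\epsilon_k\}$.
4. Types $E_6$ and $E_7$: orbits of squared norm $4/3$ and $3/2$, respectively, when roots have squared norm 2.

In case 4, these are also the least squared norms of nonzero vectors in the duals of the root lattices (Conway & Sloane, 1999, Ch. 4).

**Lemma 8.** *Let $X\subseteq\{-1,1\}^m$ carry the Hamming distance. If all critical pairs are sharp, then $X$ is isometric to a reduced issue space in which all critical pairs are moves.*

*Proof.* For a critical pair $\{u,v\}$ put $\alpha=u-v$. For $z\in X$, sharpness says that
$$\langle z,\alpha^\vee\rangle=\frac{H(z,v)-H(z,u)}{H(u,v)}\in\{0,\pm1\}.$$
Let $Q\subseteq2\mathbb Z^m$ be the lattice generated by these critical differences. By Lemma 2(a), $X$ lies in a single coset $L$ of $Q$. Each $\langle\cdot,\alpha^\vee\rangle$ is integral on $Q$ and on $L$. So the reflection $z\mapsto z-\langle z,\alpha^\vee\rangle\alpha$ preserves both sets, and it swaps $u$ and $v$.

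These reflections generate a group $\Gamma$. It is finite, since it acts by isometries on the lattice $Q$ and fixes $Q^\perp$. The images of the critical differences under $\Gamma$ form a crystallographic root system $R\subseteq Q$. Moreover, $X$ lies in a single orbit $O\subseteq L$.

All vectors in $L$ have odd coordinates, and hence squared norm at least $m$. Vectors in $O$ have squared norm exactly $m$, so $O\subseteq\{-1,1\}^m$. For $z\in O$ and $\alpha\in R$, the inequalities $\|z\pm\alpha\|^2\geqslant m$ show that the integer $\langle z,\alpha^\vee\rangle$ lies in $\{0,\pm1\}$. Each root attains the value 1 somewhere on $O$. So no root is twice another, and every root is a difference of two points of $O$.

It follows that $O$ is a translate of an orthogonal product of minuscule orbits, one for each irreducible component of $R$.

Case 4 cannot occur. Fix the other factors and choose one of the $m$ coordinates that is not constant on this factor. After rescaling, it is an affine function $\langle a,\cdot\rangle+b$ with values in $\{0,1\}$ on the orbit, where $a\neq0$ lies in the span of the component. Since roots are differences of orbit points, $a$ belongs to the dual lattice.

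The Weyl group acts irreducibly. So the uniform distribution on the orbit of $\omega$ has mean zero and covariance $\|\omega\|^2/k$ times the identity, where $k$ is the rank. The variance of our function is therefore at least
$$\frac{(4/3)^2}{6}=\frac8{27}\qquad\text{or}\qquad\frac{(3/2)^2}{7}=\frac9{28}.$$
Both numbers exceed $1/4$, the largest variance of a $\{0,1\}$-valued function.

Since $H(u,v)=\|u-v\|^2/4$, distances add over the remaining factors. In cases 1 and 2, make each coordinate a binary issue, with equal weights within the factor. In case 3, make the factor one multiple-choice issue, with classes $\{\pm\epsilon_i\}$. All $k\geqslant3$ classes meet the projection of $X$, because differences of points of $X$ generate $Q$. Discard unused values and constant issues. Every critical difference is a root, so every critical pair is now a move.

Finally, suppose two distinct issues share an event. Some critical pair leaves that event and changes both issues, so both are binary. Every critical pair changing one of them then changes exactly these two. Merging them and adding their weights preserves distances, and critical pairs remain moves. Repeating this step gives a reduced space. $\square$

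### 4.4 The Safety Theorem

**Theorem 9.** *An agenda $\Phi$ is strategically safe if and only if $(\mathcal J(\Phi),H)$ is isometric to an exchange space. In that case every lexicographic DBP is strategy-proof for every $n$. Otherwise there is $\varepsilon>0$ such that, for all sufficiently large $n$, every randomised strategy-proof procedure has expected cost above $1+\varepsilon$ times the optimum on some profile.*

*Proof.* By Lemmas 7 and 8, if all critical pairs are sharp, then the space is isometric to an exchange space. The converse follows from Lemma 6, since moves are sharp. Now apply Theorem 3. $\square$

Every exchange space with rational weights arises, up to scale. Encode the value $\pm\epsilon_i$ of a multiple-choice issue by the string $(\pm s_i)_{s\in\{-1,1\}^k}$, and obtain the weights by repeating coordinates. Any nonempty set of binary strings is the set of consistent judgments of some agenda (Dokow & Holzman, 2010).

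The isometry cannot be omitted. On the agenda of all seven nontrivial parities of three variables, any two consistent judgment sets have distance 4. This agenda is a single multiple-choice issue, and the DBP is the plurality rule. Often, however, no re-encoding is needed.

**Corollary 10.** *Let $\Phi$ be irredundant. Suppose that for each $\varphi\in\Phi$ some two sets in $\mathcal J(\Phi)$ differ only on $\varphi$ and its complement. Then $\Phi$ is strategically safe if and only if $\mathcal J(\Phi)$ itself has the exchange property.*

*Proof.* Let a sharp pair $\{u,v\}$ differ on $\varphi$. The two sets for $\varphi$ give values of $H(\cdot,u)-H(\cdot,v)$ that differ by 2, so $H(u,v)\leqslant2$. Apply Theorem 3 and Lemmas 6 and 7. $\square$

Consider the enlarged agenda of the introduction, consisting of $p,q,r$ and the formulas "at least $j$ criteria are met" for $j=1,2,3$. A free threshold formula is adjacent to the current count, so it can be exchanged together with a criterion. A criterion can be exchanged together with a threshold if that moves the count towards the target, and with another criterion otherwise. Hence this agenda is strategically safe.

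## 5. A Possibility Theorem for Arbitrary Procedures

The last example shows that removing formulas can destroy strategic safety. We now ask for a guarantee that survives such removals. Here the answer applies to all procedures satisfying (SM), with no assumption of independence or anonymity.

### 5.1 The Elimination Property

**Definition 4.** *An agenda has the **elimination property** if $(C_1\cup C_2)\setminus\{\varphi\}$ is inconsistent whenever $C_1\neq C_2$ are mi-subsets with pairwise consistent union and $\varphi\in C_1\cap C_2$.*

Equivalently, the consistent subsets of every pairwise consistent set are the independent sets of a matroid. The median property is the case in which these matroids have no circuits. The agenda on $p,q,p\wedge q$ has only one mi-subset of size greater than two, so it has the elimination property.

**Lemma 11.** *An irredundant agenda with the elimination property has the exchange property.*

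*Proof.* Let $\varphi\in J\setminus J'$ be entailed by no other formula of $J$. Negating $\varphi$ gives a pairwise consistent set $S$. If $S$ is consistent, we are done.

Otherwise all its mi-subsets contain ${\sim}\varphi$, so by elimination there is only one, say $C$. The consistent set $J'$ omits some $\psi\in C$, and $\psi\neq{\sim}\varphi$. Now $S\setminus\{\psi\}$ is consistent, and its consistent completion must contain ${\sim}\psi$. $\square$

**Lemma 12.** *On an irredundant agenda with the exchange property, every selection from the DBP satisfies* (SM).

*Proof.* Let $F_q(\boldsymbol J)\subseteq J'\in\mathcal J(\Phi)$, and suppose a winner $J$ does not contain $F_q(\boldsymbol J)$. Among the least supported formulas of $J\setminus J'$, choose a logically strongest one, $\varphi$. Its support is at most $n-q$, and no other formula of $J$ entails it.

Negating $\varphi$ lowers the cost by at least $2q-n>0$. Any other formula of $J\setminus J'$ has support below $q$, so negating it raises the cost by less than $2q-n$. Exchange therefore improves on $J$, a contradiction. $\square$

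### 5.2 An Obstruction to Strategy-Proofness

An *obstruction* consists of $x,y\in\mathcal J(\Phi)$ that differ on exactly three issues $e,f,g$ and meet two conditions:

- The only point of $I(x,y)$ with value $y_e$ is $y$.
- For each of $f$ and $g$, some point agrees with $x$ on that issue and with $y$ on $e$.

**Lemma 13.** *If the elimination property fails, then some subagenda has an obstruction.*

*Proof.* Choose a violation $(C_1,C_2,\varphi)$ with $S=C_1\cup C_2$ as small as possible. Pass to the subagenda generated by $S$, in which $S$ is a complete judgment set. Negating $\varphi$ in $S$ gives a consistent set $x$.

Pick $\psi\in C_1\setminus C_2$ and $\chi\in C_2\setminus C_1$. Then $S\setminus\{\psi,\chi\}$ is consistent. Otherwise it would have a mi-subset, necessarily containing $\varphi$, which together with $C_1$ would give a smaller violation.

Both $S\setminus\{\psi\}$ and $S\setminus\{\chi\}$ are inconsistent. So the only consistent completion $y$ of $S\setminus\{\psi,\chi\}$ negates both formulas. Since $\{\varphi,\psi\}$ and $\{\varphi,\chi\}$ are consistent, $x$ and $y$ form an obstruction on $\varphi,\psi,\chi$. $\square$

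**Lemma 14.** *An agenda with an obstruction is not strategically safe. For odd $n\geqslant17$, it admits no strategy-proof procedure satisfying* (SM).

*Proof.* Describe points by their patterns on $e,f,g$, so that $x$ is $000$ and $y$ is $111$. The points of $I(x,y)$ have patterns among $000,010,001,011,111$. Every agent compares these points by pattern alone. There is either a point with pattern $100$, or two points with patterns $110$ and $101$.

Give that point weight $h=1$, or each of the two points weight $h=\frac12$. Seen from $y$, the slope of $x$ is $-1+4h/3$, while all other slopes in the interval are at most $-1+h$. So $\{x,y\}$ is critical by Lemma 2(b). Each chosen point has distance difference $\pm1$ for this pair, so the pair is not sharp. This proves the first claim.

For the second, let $F$ be strategy-proof and satisfy (SM). We specify three or nine agents, and divide the others equally between $x$ and $y$. At most six agents lie outside $I(x,y)$, so all formulas common to $x$ and $y$ have majority margin at least $n-12\geqslant5$. We list the margins in favour of the value 1 on $e,f,g$, and apply (SM) at margin 1, 3 or 5.

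Suppose $z$ has pattern $100$. Two agents at $z$ and one at $y$ give margins $(3,-1,-1)$, which force the outcome $y$. If both agents at $z$ report $x$, the majority outcome is $x$, which they prefer. This contradicts Fact 1.

Otherwise, let $z$ and $z'$ have patterns $110$ and $101$.

1. Two agents at $z$ and one at $x$ give margins $(1,1,-3)$, so the outcome is $000$ or $010$. By reporting $y$, the agents at $z$ obtain the majority outcome $y$, which they prefer to $000$. So $I(x,y)$ contains a point $s$ with pattern $010$.

2. Two agents at $z$, four at $z'$ and three at $x$ give margins $(3,-5,-1)$, so the outcome is $000$ or $001$. By reporting $x$, the agents at $z$ obtain the majority outcome $x$, which they prefer to $001$. So the outcome is $x$.

3. In that profile, replace two of the agents at $x$ by agents at $s$. The margins become $(3,-1,-1)$, which force $y$. These two agents prefer $x$ to $y$, and by step 2 they obtain it by reporting $x$.

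The last step contradicts Fact 1. $\square$

**Theorem 15.** *For an irredundant agenda $\Phi$, the following are equivalent:*

*(i) $\Phi$ has the elimination property.*

*(ii) Every subagenda is strategically safe.*

*(iii) Every subagenda admits, for every $n$, an anonymous and strategy-proof procedure satisfying* (SM).

*(iv) Every subagenda admits, for some odd $n\geqslant17$, a strategy-proof procedure satisfying* (SM).

*Proof.* Subagendas inherit irredundancy and the elimination property. So (i) implies (ii) and (iii), by Lemmas 11 and 12 and Theorem 9. Clearly (iii) implies (iv). By Lemmas 13 and 14, each of (ii) and (iv) implies (i). $\square$

## 6. Complexity of Strategic Safety

We first determine how hard our conditions are to check, and then turn to winner determination.

**Theorem 16.** *Deciding strategic safety and deciding the elimination property are both $\Pi_2^p$-complete. Hardness holds for irredundant agendas.*

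*Proof.* We begin with membership. A violation of elimination can be guessed and then verified with polynomially many calls to a SAT oracle.

A violation of strategic safety consists of a critical pair $\{u,v\}$ and a point showing that it is not sharp. The pair is critical exactly when the following system is feasible:
$$\lambda\geqslant0,\qquad\mathrm{cost}_\lambda(u)=\mathrm{cost}_\lambda(v),\qquad\mathrm{cost}_\lambda(s)-\mathrm{cost}_\lambda(u)\geqslant1\quad(s\neq u,v).$$
Cost differences depend only on $\sum_z\lambda_z z\in\mathbb R^m$, so their coefficient matrix has rank at most $m$. Its entries are integers of absolute value at most $m$. A vertex solution therefore has at most $m$ nonzero entries, each of polynomial length. We can guess it, along with models for all the judgment sets involved. One oracle call checks the inequalities.

For hardness, we reduce from the truth of $\forall\boldsymbol a\,\exists\boldsymbol b.\,\psi$, which is $\Pi_2^p$-complete (Stockmeyer, 1976). Add a new universal variable $a_0$ and replace $\psi$ by $\psi\vee a_0$. With new variables $p,q,r$, form the agenda generated by the universal variables and
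$$p,\qquad(\psi\wedge q)\vee(\neg\psi\wedge p),\qquad(\psi\wedge r)\vee(\neg\psi\wedge p).$$
When $a_0$ is true, all combinations of the other judgments are consistent. Hence the agenda is irredundant.

If the quantified formula is true, then all $2^m$ combinations are consistent, and both properties hold.

If it is false, then some assignment to the universal variables forces the last three formulas to agree. Its two completions $u,v$ have distance 3 and form the critical pair $W(1_u+1_v)$. A set accepting $a_0$ and exactly one of these three formulas shows that the pair is not sharp. So strategic safety fails, and by Theorem 15 so does elimination. $\square$

Winner determination for the DBP is $\Theta_2^p$-complete in general (Endriss et al., 2012). On strategically safe agendas, local search suffices.

**Proposition 17.** *For every strategically safe agenda there is a list of at most $2m^2$ vectors and $m$ judgment sets, depending only on the agenda, with the following property. Given the list, a strategy-proof selection from the DBP can be computed in time polynomial in $m$ and $n$, using consistency checks of complete judgment sets.*

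*Proof.* The root system in Lemma 8 has only classical components, of total rank at most $m$. So it has at most $2m^2$ roots. List them, together with a basis $z_1,\dots,z_k\in\mathcal J(\Phi)$ of the linear span of $\mathcal J(\Phi)$. This basis is separating.

Start from any reported set and consider the criteria cost, $H(z_1,\cdot),\dots,H(z_k,\cdot)$. In phase $j=1,\dots,k+1$, add a root whenever this gives a consistent judgment set that is lexicographically better on the first $j$ criteria. By Lemma 2(a), applied with small weights on the $z_i$, the phase ends only at an optimum for these criteria. The earlier criteria are already optimal, so each step lowers the $j$th, which is an integer between 0 and $mn$. $\square$

If the agenda contains all its propositional variables, then these consistency checks take polynomial time. We do not claim that the list can be found efficiently.

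## 7. Related Work: Manipulation and the Geometry of Medians

Dokow and Falik (2012) show that the DBP admits no manipulation that gains on some issue and loses on none. Bossert and Sprumont (2014) prove the corresponding result for rankings. For Hamming preferences, results were known on particular domains. The Kemeny rule can be made strategy-proof on three alternatives but not on four (Athanasoglou, 2016). Minimising total $\ell_1$ distance is strategy-proof in budget division (Goel, Krishnaswamy, Sakshuwong, & Aitamurto, 2019). For rankings of at least four alternatives, Lederer (2026) proves impossibilities under weaker majoritarian requirements than (SM). Our characterisations range over agendas. The use of fixed additional voters in Theorem 3 goes back to Moulin (1980).

Critical pairs are close to the internal edges of Nehring and Pivato (2019). They show that supermajority comparisons generically determine the outcome on *proximal* spaces, where these edges have length at most two. Lemma 12 is in the same spirit. Lemma 2 is a metric counterpart of results of Bandelt and Chepoi (2002) on graphs with connected medians. Bénéteau, Chalopin, Chepoi, and Vaxès (2022) characterise such graphs among the isometric subgraphs of halved cubes, which is the closest precedent for Lemmas 6 and 7. The exchange property adapts the two-step axiom for jump systems (Bouchet & Cunningham, 1995).

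Lemma 8 borrows the root-lattice method for hypermetric spaces (Terwilliger & Deza, 1987; Deza & Laurent, 1997). It also uses the idea, familiar from Coxeter matroids, that edges generate reflections (Borovik, Gelfand, & White, 2003). Its factors are those in Shpectorov's (1993) theorem on graphs embeddable in $\ell_1$. In our setting no graph is given and the edges may differ in length. The required integrality comes from strategy-proofness.

## 8. Conclusions and Future Work

Under Hamming preferences, the DBP can be made strategy-proof exactly on the agendas isometric to exchange spaces. For irredundant agendas, this guarantee extends to all subagendas exactly when the elimination property holds. When that property fails, some subagenda defeats every procedure satisfying (SM), for every odd $n\geqslant17$. Both classes include agendas on which majority voting is inconsistent.

Three questions remain open. Theorem 15 concerns an agenda together with its subagendas, and we have no characterisation of the individual agendas admitting a strategy-proof procedure with (SM). We also do not know the corresponding class when only consistent simple majorities must be respected. Finally, Proposition 5 raises the problem of classifying the norms in which minimising total distance is strategy-proof.
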